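\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\Pb}{\overline\Phi}
\newcommand{\RS}{\mathrm{RS}_\star}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{When the RS Saddle Point Gives the Capacity of the $O(n)$ Perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the perceptron with Gaussian disorder and margin $\kappa\ge0$ whose weights are vectors of fixed length in $\R^n$, with $n$ fixed. The case $n=1$ is the Ising perceptron. The replica-symmetric equations have a solution, which is unique, exactly below an explicit density $\alpha_c(n,\kappa)$. We prove that $\alpha_c(n,\kappa)$ is the storage capacity if and only if
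\[
n\ge3\quad\text{and}\quad \kappa^2+\kappa\,\phi(\kappa)/\Phi(\kappa)\ge 1/(n-2),
\]
where $\phi,\Phi$ are the standard normal density and distribution function. Under this condition, although the model is not convex, the Gardner formula gives the free energy at every density below capacity, and a randomized polynomial-time algorithm finds a solution at every such density. When the condition fails, the solution set is empty with high probability already at some density below $\alpha_c(n,\kappa)$.
\end{abstract}

\section{Setup and main results}

Fix an integer $n\ge1$ and a margin $\kappa\ge0$. Let $\Sigma=\{x\in\R^n:|x|^2=n\}$, with uniform probability measure $\mu$. There are $N$ weights, each in $\Sigma$, so the ambient dimension is $D=nN$. Take $M=\lfloor\alpha D\rfloor$ independent patterns $g^a\sim\mathcal N(0,I_D)$, and let $G$ be the matrix with rows $g^a/\sqrt D$. The solution set and its volume are
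\[
\mathcal S_N=\{\sigma\in\Sigma^N:(G\sigma)_a\ge\kappa\text{ for all }a\le M\},
\qquad Z_N=\mu^{\otimes N}(\mathcal S_N).
\]

Write $\Pb=1-\Phi$, and let $Z\sim\mathcal N(0,1)$ and $\bZ\sim\mathcal N(0,I_n)$. The constraints enter through
\[
E(u)=\frac{\phi(u)}{\Pb(u)},\qquad
F_q(y)=\frac1{\sqrt{1-q}}E\Big(\frac{\kappa-y}{\sqrt{1-q}}\Big),\qquad
\Gamma(q)=\E\log\Pb\Big(\frac{\kappa-\sqrt q\,Z}{\sqrt{1-q}}\Big).
\]
The weights enter through $\Xi(h)=\int e^{h\cdot x}\mu(dx)$, $m=\nabla\log\Xi$, and
\[
\psi(r)=\frac1n\E\log\Xi(\sqrt r\,\bZ),\qquad P(r)=\frac1n\E|m(\sqrt r\,\bZ)|^2 .
\]
The replica-symmetric (RS) equations for $(q,r)\in[0,1)\times[0,\infty)$ are
\begin{equation}\label{eq:system}
q=P(r),\qquad r=\alpha\,\E F_q(\sqrt q\,Z)^2 .
\end{equation}
Set
\[
a_n=\frac{(\E|\bZ|)^2}{n},\qquad
C_\kappa=\E(\kappa-Z)_+^2=(1+\kappa^2)\Phi(\kappa)+\kappa\phi(\kappa),\qquad
\alpha_c=\alpha_c(n,\kappa)=\frac{a_n}{C_\kappa}.
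\]
Thus $a_1=2/\pi$, $a_2=\pi/4$, $a_3=8/(3\pi)$, and $a_n\to1$. The first theorem is due to Nakajima \cite{Nak} for $n=1$, and extends to all $n$ with little work.

\begin{theorem}\label{thm:saddle}
Fix $n\ge1$ and $\kappa\ge0$. The system \eqref{eq:system} has exactly one solution $(q_\alpha,r_\alpha)$ if $0<\alpha<\alpha_c$, and none if $\alpha\ge\alpha_c$. As $\alpha\uparrow\alpha_c$, we have $q_\alpha\to1$, and the Gardner formula
\[
\RS(\alpha):=-\frac{r_\alpha(1-q_\alpha)}2+\psi(r_\alpha)+\alpha\,\Gamma(q_\alpha)
\]
tends to $-\infty$.
\end{theorem}

Our main results decide when this picture describes the random model. For $n\ge3$ put
\[
K_n=\frac{n-1}{(n-2)\,a_n},\qquad\text{and define $\kappa_n>0$ by}\quad
\kappa_n^2+\kappa_n\frac{\phi(\kappa_n)}{\Phi(\kappa_n)}=\frac1{n-2}.
\]
The function $\kappa^2+\kappa\phi(\kappa)/\Phi(\kappa)=C_\kappa/\Phi(\kappa)-1$ increases from $0$ to $\infty$. Hence
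\begin{equation}\label{eq:AT}
\kappa\ge\kappa_n\iff \frac{\Phi(\kappa)}{C_\kappa}\cdot\frac{n-1}{n-2}\le1\iff \alpha_c\,K_n\Phi(\kappa)\le1 .
\end{equation}
One has $\kappa_3\approx0.84$, and $n\kappa_n\to\sqrt{\pi/2}$.

\begin{theorem}[Gardner formula]\label{thm:gardner}
Let $n\ge3$, $\kappa\ge0$ and $0<\alpha<\min\{\alpha_c,\,1/(K_n\Phi(\kappa))\}$. Then
\[
\frac1D\log Z_N\xrightarrow[N\to\infty]{\PP}\RS(\alpha).
\]
In particular, if $\kappa\ge\kappa_n$, this holds for every $\alpha\in(0,\alpha_c)$.
\end{theorem}

\begin{theorem}[Capacity]\label{thm:capacity}
Fix $n\ge1$ and $\kappa\ge0$.
\begin{itemize}
\item[\textup{(a)}] If $n\ge3$ and $\kappa\ge\kappa_n$, then $\PP(\mathcal S_N\ne\emptyset)$ tends to $1$ for $\alpha<\alpha_c$ and to $0$ for $\alpha>\alpha_c$.
\item[\textup{(b)}] If $n\le2$, or if $n\ge3$ and $\kappa<\kappa_n$, there is $\alpha'<\alpha_c$ such that $\PP(\mathcal S_N\neq\emptyset)\to0$ for all $\alpha\ge\alpha'$.
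\end{itemize}
\end{theorem}

\begin{theorem}[Algorithm]\label{thm:algo}
Fix $n\ge3$, $\kappa\ge\kappa_n$ and $\alpha<\alpha_c$. There is a randomized algorithm which, given $G$, returns a point of $\mathcal S_N$ with probability tending to $1$. It uses polynomially many real arithmetic operations and evaluations of fixed one-site functions.
\end{theorem}

\section{Motivation and related research}

\subsection{The saddle point threshold and the storage problem}

Nakajima \cite{Nak} proved that the RS equations of the Ising perceptron are solvable exactly below $2/(\pi C_\kappa)$, and that the RS free energy diverges there. For Ising weights this cannot describe the model: a nonempty solution set has volume at least $2^{-N}$. The threshold therefore lies beyond the capacity, and one may ask whether it has a probabilistic meaning.

The $O(n)$ perceptron is a natural place for this question. It keeps the product structure of the Ising model, with a non-convex constraint on every weight. For $n\ge2$, however, the volume can shrink continuously to zero. Our results show that the whole picture of \cite{Nak}, including the divergence, becomes exact for $n\ge3$ and $\kappa\ge\kappa_n$, and for no other $n\ge1$ and $\kappa\ge0$.

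\subsection{Replica-symmetric free energy and capacity results}

For spherical weights and $\kappa\ge0$, Gardner's formula and the capacity $1/C_\kappa$ \cite{Gar} were proved by Shcherbina and Tirozzi \cite{ST}; see also \cite{Tal,Sto}. These proofs rest on convexity. For Ising weights, the RS formula at small density is proved in \cite{Tal,BNSX}. The Krauth--M\'ezard capacity \cite{KM} at $\kappa=0$ follows from the work of Ding and Sun \cite{DS} and Huang \cite{Hua}, whose numerical conditions were verified by Shmalo \cite{Shm}.

Variational formulas for the Ising and spherical models with bounded potentials were recently obtained in \cite{OAI}. It is a separate problem to decide when such a formula reduces to its RS form. For the Sherrington--Kirkpatrick model, Lopatto \cite{Lop} showed that this happens up to the de Almeida--Thouless (AT) line. We know of no earlier determination of the capacity of the $O(n)$ perceptron for any $2\le n<\infty$. In case (b) of Theorem~\ref{thm:capacity} we do not determine it either.

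\subsection{Main result: from a local to a global stability condition}

Condition \eqref{eq:AT} is the AT condition at $q=1$. It requires $\E|\bZ|^{-2}<\infty$, a restriction familiar from vector spin glasses at zero temperature \cite{FNPR}. A priori it is a local condition at a single density. We show that it rules out every instability, including discontinuous ones, at every lower density. This follows from two new inequalities, one for a single weight (Lemma~\ref{lem:spin}) and one for a single constraint (Lemmas~\ref{lem:mills} and~\ref{lem:channel}). Both become equalities to leading order as $q\to1$, which is why the resulting range of $\kappa$ is optimal.

The surrounding methods come from earlier work. The upper bound uses Mourrat's contact point argument \cite{Mou}. An RS upper bound for arbitrary measures on the sphere, based on flattening cascades, is due to Camilli, Contucci and Mingione \cite{CCM}; see also \cite{OAI}. We prove the one-step version that we need. The lower bound conditions on approximate message passing (AMP), as in \cite{Bol,DS,BNSX}. It then replaces the second moment computation by an information bound in a planted model, in the spirit of \cite{BKMMZ}. That AMP can attain Gordon's bound in non-convex problems under the AT condition was shown in \cite{Vil}. Our final rounding step follows the scheme of \cite{LSZ}.

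\section{Auxiliary results}

\subsection{Roadmap of the proof}

This section contains the one-site inequalities and the reduction to bounded potentials. Section~\ref{sec:upper} proves an upper bound on the free energy with one step of replica symmetry breaking. Its RS case is half of Theorem~\ref{thm:gardner}, and its zero-temperature limit gives all the emptiness statements. Section~\ref{sec:lower} proves the matching lower bound. The theorems are deduced in Section~\ref{sec:proofs}.

Constants $C,c>0$ do not depend on $N$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and use $\PP(\|G\|\le C)\to1$ without comment.

\subsection{One weight}

Let $\mu_h(dx)=e^{h\cdot x}\mu(dx)/\Xi(h)$. This measure has mean $m(h)$ and covariance $\nabla m(h)$. With $k=\sqrt n|h|$, the product formula for Bessel functions gives
\begin{equation}\label{eq:product}
\Xi(h)=\prod_{l\ge1}\big(1+k^2/j_l^2\big),
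\end{equation}
where the $j_l$ are the positive zeros of $J_{n/2-1}$. Put $\rho(k)=\partial_k\log\Xi$, so that $m(h)=n(\rho/k)h$. The function $\rho$ increases from $0$ to $1$, and $\rho/k$ decreases by \eqref{eq:product}. The eigenvalues of $\nabla m$ are $n\rho'$, once, and $n\rho/k$, with multiplicity $n-1$. Hence
\begin{equation}\label{eq:riccati}
v:=\frac1n\operatorname{tr}\nabla m=1-\rho^2=\rho'+(n-1)\frac\rho k,\qquad 0<\rho'\le\frac\rho k .
\end{equation}

\begin{lemma}\label{lem:spin}
Let $n\ge3$ and $r>0$. Take $h_0\sim\mathcal N(0,rI_n)$, then $x\sim\mu_{h_0}$, and set $h_t=h_0+tx+B_t$ with $B$ an independent Brownian motion in $\R^n$. Then $V(t)=\E\,v(h_t)$ satisfies
\[
-V'(t)=\frac1n\E\|\nabla m(h_t)\|_F^2\le K_nV(t)^2\qquad(t\ge0).
\]
In particular, $V(t)\ge\big(V(0)^{-1}+K_nt\big)^{-1}$.
\end{lemma}

\begin{proof}
Given $(h_{t'})_{t'\le t}$, the law of $x$ is $\mu_{h_t}$. Thus $dh_t=m(h_t)dt+d\bar B_t$ for a Brownian motion $\bar B$, and $dm(h_t)=\nabla m(h_t)d\bar B_t$. This gives the equality. By \eqref{eq:riccati},
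\begin{equation}\label{eq:pointwise}
\frac1n\|\nabla m\|_F^2=n\Big(\rho'^2+(n-1)\frac{\rho^2}{k^2}\Big)\le\frac n{n-1}\,v^2 .
\end{equation}
It remains to compare $\E v(h_t)^2$ with $V(t)^2$.

\emph{Step 1: $v$ decreases and $kv$ increases in $k$.} The first claim is clear. For $y=kv$ we have $y'=v-2\rho\,k\rho'$ and $k\rho'=y-(n-1)\rho$. Therefore
\[
y''+2\rho y'=2\rho'\big((n-2)\rho-k\rho'\big)\ge0,
\]
where we used $n\ge3$. Since $y'(0)=1$, it follows that $y'>0$.

\emph{Step 2: the law of $\log|h_t|$ is a contraction of that of $\log|h_0|$.} Let $\phi_t$ be the density of $\mathcal N(0,tI_n)$. Integrating out $x$, the density of $h_t$ is
\[
p_t=e^{-nt/2}\,\Xi\,w_t,\qquad w_t=(\phi_r/\Xi)*\phi_t .
\]
By \eqref{eq:product}, $1/\Xi(h)$ is the Laplace transform at $|h|^2$ of a sum of independent exponential variables. So $w_t$ is a mixture of centered isotropic Gaussian densities, and $\log w_t$ is a decreasing convex function of $|h|^2$.

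The Fokker--Planck equation for $p_t$ is a continuity equation with velocity
\[
m-\tfrac12\nabla\log p_t=\tfrac12\big(m-\nabla\log w_t\big)=b_t(|h|)\,h .
\]
By the preceding remarks, $b_t$ is positive and nonincreasing. The velocity is smooth with linear growth, so its flow carries $p_0$ to $p_t$. Along the flow, $\frac d{dt}\log|h|=b_t(|h|)$. Hence $|h_t|$ has the law of $T(|\bZ|)$, where $T$ is increasing and $T(z)/z$ is nonincreasing.

\emph{Step 3.} View $v$ as a function of $|h|$ and put $f=v\circ T$. By Steps 1 and 2, $f(z)$ is nonincreasing and $zf(z)$ is nondecreasing. Choose $c$ such that $f(z)$ and $c/z$ have the same mean for $z=|\bZ|$. Then $f-c/z$ changes sign at most once, from negative to positive, while $f+c/z$ decreases. So their product has nonpositive mean, that is,
\[
\frac{\E v(h_t)^2}{V(t)^2}\le\frac{\E|\bZ|^{-2}}{(\E|\bZ|^{-1})^2}=\frac{(n-1)^2}{(n-2)\,n\,a_n}.
\]
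Here $\E|\bZ|^{-2}=1/(n-2)$ and $\E|\bZ|^{-1}=\E|\bZ|/(n-1)$. Combine this with \eqref{eq:pointwise}.
\end{proof}

\subsection{One constraint}

Put $d(u)=E(u)-u>0$. We use the standard facts
\[
E'=Ed,\qquad 1-E'(u)=\operatorname{Var}(Z\mid Z\ge u)\in(0,1),\qquad E''>0;
\]
see \cite{Sam,Nak}. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:mills}
For all $u\in\R$, $E'(u)^2\le\Phi(u)$.
\end{lemma}

Fix $q\in(0,1)$ and $s=1-q$. For $y\in\R$ put $\nu=F_q(y)$ and
\[
L_y(w)=\frac{\mathbf 1\{y+s\nu+w\ge\kappa\}\,e^{-\nu w-s\nu^2/2}}{\Pb((\kappa-y)/\sqrt s)} .
\]
This is a probability density with respect to $\mathcal N(0,s)$. Under it, $w+s\nu$ is an $\mathcal N(0,s)$ variable conditioned to be at least $\kappa-y$. Consequently $w$ has mean zero and variance at most $s$. With $u=(\kappa-y)/\sqrt s$, we also have
\begin{equation}\label{eq:Lbound}
L_y\le e^{E(u)d(u)-E(u)^2/2}/\Pb(u)\le C(1+|y|).
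\end{equation}
For $0\le Q<s$ define
\begin{equation}\label{eq:LQ}
L_{y,Q}(w)=\E L_y(w+\sqrt{s-Q}\,Z)
=e^{-\nu w-Q\nu^2/2}\,\frac{\Pb\big((\kappa-y-w-Q\nu)/\sqrt{s-Q}\big)}{\Pb((\kappa-y)/\sqrt s)},
\end{equation}
and let $L_{y,s}=L_y$. Take $Y\sim\mathcal N(0,q)$ and an independent Brownian motion $W$. Set
\[
\gamma(Q)=\E\big[(L_{Y,Q}\log L_{Y,Q})(W_Q)\big].
\]
By Jensen's inequality $\gamma$ is nondecreasing. Since $w$ is centered under $L_y$,
\begin{equation}\label{eq:gammas}
\gamma(s)=-\frac s2\,\E F_q(Y)^2-\Gamma(q).
\end{equation}

\begin{lemma}\label{lem:channel}
For $0\le Q<s$,
\[
\gamma(Q)\le\Phi(\kappa)\,\bar\gamma(Q),\qquad\text{where}\quad\bar\gamma(Q):=\frac12\Big(\log\frac s{s-Q}-\frac Qs\Big).
\]
\end{lemma}

\begin{proof}
Let $\tilde\E$ be the expectation tilted by $L_Y(W_s)$. Under it, $X_Q=Y+W_Q+Q\nu$ is a Brownian motion started at $Y$ and conditioned on $X_s\ge\kappa$. Put $U_Q=(\kappa-X_Q)/\sqrt{s-Q}$.

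By \eqref{eq:LQ}, the drift of $W$ is $F_{q+Q}(X_Q)-\nu$. It\^o's formula shows that this drift is a martingale started at $0$, with quadratic variation $E'(U_Q)^2(s-Q)^{-2}dQ$. By Girsanov's theorem, $2\gamma'(Q)$ is its second moment. Thus $\gamma(0)=\gamma'(0)=0$, and by Lemma~\ref{lem:mills},
\[
\gamma''(Q)=\frac{\tilde\E E'(U_Q)^2}{2(s-Q)^2}\le\frac{\tilde\E\,\Phi(U_Q)}{2(s-Q)^2}.
\]
For an unconditioned Brownian motion $X$, the process $\Pb(U_Q)$ is a martingale. Given $Y$, the tilted mean of $\Pb(U_Q)$ is the unconditioned mean of $\Pb(U_Q)^2/\Pb(U_0)$, which is at least $\Pb(U_0)$. Hence $\tilde\E\Phi(U_Q)\le\E\Phi(U_0)=\Phi(\kappa)$. Integrate twice.
\end{proof}

\subsection{Soft and hard constraints}

For bounded $\varphi:\R\to\R$ let
\[
Z_N(\varphi)=\int\exp\Big(\sum_{a\le M}\varphi((G\sigma)_a)\Big)\,d\mu^{\otimes N}.
\]
The bounded differences inequality, applied to the rows of $G$, gives for every $\delta>0$
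\begin{equation}\label{eq:conc}
\PP\big(|\log Z_N(\varphi)-\E\log Z_N(\varphi)|>\delta D\big)\le2e^{-cD}.
\end{equation}
We use the potentials $\varphi_T(y)=-T\min\{(\kappa-y)_+,1\}$, for which $Z_N\le Z_N(\varphi_T)\le1$. The following lemma adapts an argument of Talagrand \cite[Chapters 8--9]{Tal}. It is proved in the appendix.

\begin{lemma}\label{lem:hard}
Let $n\ge2$ and $A>0$, and write $\log_Az=\max\{\log z,-AD\}$. Then
\[
\lim_{T\to\infty}\limsup_{N\to\infty}\frac1D\,\E\big[\log_AZ_N(\varphi_T)-\log_AZ_N\big]=0 .
\]
\end{lemma}

\section{Upper bound on the free energy}\label{sec:upper}

Let $\varphi$ be bounded and Lipschitz. Fix $x\in[0,1)$ and $0\le q_0\le q_1<1$. Primes denote independent copies and the corresponding partial expectations. For $0\le r_0\le r_1$ define
\begin{align*}
\Gamma_\varphi&=\frac1x\E\log\E'\Big(\E''e^{\varphi(\sqrt{q_0}Z+\sqrt{q_1-q_0}Z'+\sqrt{1-q_1}Z'')}\Big)^x,\\
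\psi_x(r_0,r_1)&=\frac1{nx}\E\log\E'\,\Xi\big(\sqrt{r_0}\,\bZ+\sqrt{r_1-r_0}\,\bZ'\big)^x,\\
\ell(r_0,r_1)&=\tfrac12\big(r_1-xq_0r_0-(1-x)q_1r_1\big).
\end{align*}
When $x=0$, read $\frac1x\log\E'(\cdot)^x$ as $\E'\log(\cdot)$.

\begin{proposition}\label{prop:upper}
For every $n\ge1$ and $\alpha>0$,
\[
\limsup_{N\to\infty}\frac1D\E\log Z_N(\varphi)\le\alpha\Gamma_\varphi+\sup_{0\le r_0\le r_1}\{\psi_x(r_0,r_1)-\ell(r_0,r_1)\}.
\]
\end{proposition}

\subsection{Overlap distributions}

Identify a probability measure $\zeta$ on $[0,1]$ with its distribution function. Set
\begin{equation}\label{eq:control}
\Gamma_\varphi(\zeta)=\sup_b\E\Big[\varphi\Big(W_1+\int_0^1\zeta(t)b_t\,dt\Big)-\frac12\int_0^1\zeta(t)b_t^2\,dt\Big],
\end{equation}
where $b$ ranges over progressively measurable processes. By the Bou\'e--Dupuis formula, this is the Parisi functional with terminal condition $\varphi$; see \cite{AC}. In particular $\Gamma_\varphi=\Gamma_\varphi(\zeta_*)$ for $\zeta_*=x\delta_{q_0}+(1-x)\delta_{q_1}$.

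We need the following standard consequence of the Ghirlanda--Guerra identities \cite[Chapters 2--3]{Pan}. Consider a sequence of random probability measures $\la\cdot\ra$ on the sphere $|\sigma|^2=D$. Suppose that the overlaps $R=\sigma^1\cdot\sigma^2/D$ satisfy these identities asymptotically, and that the law of $R$ under $\E\la\cdot\ra$ converges to $\zeta$. Then $\zeta$ is carried by $[0,1]$, the overlap array converges to that of the Ruelle cascade with parameter $\zeta$, and for an independent $g\sim\mathcal N(0,I_D)$,
\begin{equation}\label{eq:cavity}
\E\log\big\la e^{\varphi(g\cdot\sigma/\sqrt D)}\big\ra\to\Gamma_\varphi(\zeta).
\end{equation}

\begin{lemma}\label{lem:order}
If $\int\max\{R,t\}\,d\zeta(R)\ge\int\max\{R,t\}\,d\zeta_*(R)$ for all $t\in[0,1]$, then $\Gamma_\varphi(\zeta)\le\Gamma_\varphi(\zeta_*)$.
\end{lemma}

\begin{proof}
The hypothesis says that $\int_t^1\zeta\le\int_t^1\zeta_*$ for all $t$. Match each time $t$ with $\zeta(t)>0$ to the time $t'$ with $\int_{t'}^1\zeta_*=\int_t^1\zeta$. Then $t'\ge t$. Given a control $b$ for $\zeta$, put $b'_{t'}=b_t$, and $b'=0$ at unmatched times. This control is admissible, and both integrals in \eqref{eq:control} are unchanged.
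\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}

Let $(w_j)$ be Poisson--Dirichlet weights with parameter $x$, reduced to a single weight if $x=0$. Let $z,z^1,z^2,\dots$ be standard Gaussian vectors in $\R^D$, and let $H_p$ be Gaussian fields with covariance $R^p$. All of these are independent. For $\theta\in[0,\alpha]$ and $\omega\in[1,2]^{\mathbb N}$ put
\[
H(\sigma,j)=\sum_{a\le\mathrm{Poi}(\theta D)}\varphi\Big(\frac{g^a\cdot\sigma}{\sqrt D}\Big)
+\big(\sqrt{r_0}\,z+\sqrt{r_1-r_0}\,z^j\big)\cdot\sigma+D^{3/8}\sum_{p\ge1}2^{-p}\omega_pH_p(\sigma).
\]
Let $F_D(\theta,r_0,r_1,\omega)=D^{-1}\E\log\sum_jw_j\int e^{H}d\mu^{\otimes N}$, and let $\la\cdot\ra$ be the Gibbs average. The last term of $H$ changes $F_D$ by $O(D^{-1/4})$. Hence
\[
F_D(0,r_0,r_1,\omega)=\psi_x(r_0,r_1)+o(1),\qquad F_D(\alpha,0,0,\omega)=\frac1D\E\log Z_N(\varphi)+o(1).
\]
Fix $\delta>0$, and maximize over $(\theta,r_0,r_1,\omega)$ the function
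\[
F_D-\ell(r_0,r_1)-\theta(\Gamma_\varphi+\delta)-16D^{-1/4}\sum_p4^{-p}(\omega_p-\tfrac32)^2 .
\]
Gaussian concentration gives $\psi_x\le C\sqrt{r_1}+x(r_1-r_0)/2$. So $\psi_x-\ell\le C\sqrt{r_1}-(1-x)(1-q_1)r_1/2$, and the maximum is attained with $r_1\le C$. It suffices to show that $\theta=0$ at the maximizer for all large $N$. Suppose instead that $\theta>0$ along a subsequence. All statements below are made at the maximizer.

\emph{The Ghirlanda--Guerra identities hold.} Gaussian integration by parts gives $0\le\partial_{\omega_p}F_D\le4^{1-p}D^{-1/4}$, so $|\omega_p-\frac32|\le\frac18$. Maximality then gives, for $|\eta|\le\frac14$,
\begin{equation}\label{eq:second}
D\big[F_D(\omega_p+\eta)+F_D(\omega_p-\eta)-2F_D(\omega_p)\big]\le CD^{3/4}\eta^2 .
\end{equation}
Letting $\eta\to0$ shows that $\E\la(H_p-\la H_p\ra)^2\ra\le C_p$.

The logarithm of the partition function is convex in $\omega_p$ and has fluctuations $O(\sqrt D)$ in $L^1$. Indeed, the patterns and the Gaussian fields contribute $O(\sqrt D)$, and the Poisson--Dirichlet averaging contributes $O(1)$. Comparing its derivative with difference quotients at $\eta=D^{-1/8}$ and using \eqref{eq:second}, we get
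\[
D^{3/8}\,\E\big|\la H_p\ra-\E\la H_p\ra\big|\le C_p\big(D^{3/4}\eta+\sqrt D/\eta\big)=O(D^{5/8}).
\]
Thus $\E\la|H_p-\E\la H_p\ra|\ra=o(D^{3/8})$ for each $p$. Integration by parts in $H_p$ now gives the identities, as in \cite[Section 3.2]{Pan}. Pass to a further subsequence along which the law of $R$ converges to some $\zeta$.

\emph{First-order conditions.} We may increase $r_1$ alone, or $r_0$ and $r_1$ together. The corresponding derivatives of $F_D$ are $\frac12(1-\E\la R\mathbf 1\{j^1=j^2\}\ra)$ and $\frac12(1-\E\la R\ra)$. Therefore
\[
\E\la R\mathbf 1\{j^1=j^2\}\ra\ge(1-x)q_1,\qquad \E\la R\ra\ge xq_0+(1-x)q_1 .
\]
By the invariance of the Poisson--Dirichlet law, $\E\la\mathbf 1\{j^1=j^2\}\ra=1-x$. It follows that
\[
\E\la\max\{R,t\}\ra\ge\max\{xq_0+(1-x)q_1,\ xt+(1-x)q_1,\ t\}=\int\max\{R,t\}\,d\zeta_*(R) .
\]
By \eqref{eq:cavity} and Lemma~\ref{lem:order},
\[
\partial_\theta F_D=\E\log\big\la e^{\varphi(g\cdot\sigma/\sqrt D)}\big\ra\to\Gamma_\varphi(\zeta)\le\Gamma_\varphi .
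\]
But $\theta>0$ forces $\partial_\theta F_D\ge\Gamma_\varphi+\delta$, a contradiction. \qed

\section{Lower bound on the free energy}\label{sec:lower}

Throughout this section the assumptions of Theorem~\ref{thm:gardner} hold. We write $(q,r)=(q_\alpha,r_\alpha)$ and $s=1-q$. The short proof of Theorem~\ref{thm:saddle} in Section~\ref{sec:proofs} does not depend on this section. The maps $m$ and $F_q$ act site by site, and $\mu_h=\bigotimes_i\mu_{h_i}$ for $h\in(\R^n)^N$.

\begin{proposition}\label{prop:lower}
For every $T>0$, $\ \liminf_N D^{-1}\E\log Z_N(\varphi_T)\ge\RS(\alpha)$.
\end{proposition}

\subsection{An approximate TAP solution}

Take $h^0\sim\mathcal N(0,rI_D)$ independent of $G$, and set $\nu^{-1}=0$. Iterate
\begin{equation}\label{eq:amp}
\begin{aligned}
m^k&=m(h^k),& y^k&=Gm^k-s\nu^{k-1},\\
\nu^k&=F_q(y^k),& h^{k+1}&=G^{\mathsf T}\nu^k-\alpha\,\E[F_q'(\sqrt qZ)]\,m^k .
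\end{aligned}
\end{equation}

\begin{lemma}\label{lem:amp}
For each $k$, the empirical laws of $(h^k_i)_i$ and $(y^k_a)_a$ converge in probability, in the Wasserstein distance $W_2$, to $\mathcal N(0,rI_n)$ and $\mathcal N(0,q)$. For every $\eta>0$ there is $k$ such that, with probability tending to $1$,
\begin{equation}\label{eq:tap}
|Gm^k-y^k-sF_q(y^k)|\le\eta\sqrt D .
\end{equation}
\end{lemma}

\begin{proof}
Both $m$ and $F_q$ are Lipschitz, so state evolution applies \cite{BMN}. It states that the iterates $(y^k)_k$ and $(h^k)_k$ have centered jointly Gaussian empirical limits. The covariance of $y^k,y^l$ is $\lim m^k\cdot m^l/D$, and that of $h^{k+1},h^{l+1}$ is $(\lim\nu^k\cdot\nu^l/D)I_n$. By \eqref{eq:system}, the variances remain equal to $q$ and $r$.

Let $X,X'$ be centered Gaussian vectors made of i.i.d.\ coordinate pairs with equal variances. Hermite expansion gives $\E|f(X)-f(X')|^2\le\E\|\nabla f(X)\|_F^2\,\E(X_1-X_1')^2$. So at each step, $\lim|\nu^{k}-\nu^{k-1}|^2/D$ is multiplied by at most
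\[
\alpha\,\E F_q'(\sqrt qZ)^2\cdot\frac1n\E\|\nabla m(\sqrt r\bZ)\|_F^2\le\frac{\alpha\Phi(\kappa)}{s^2}\cdot K_ns^2<1 .
\]
Here we used Lemmas~\ref{lem:mills} and~\ref{lem:spin}. The vector in \eqref{eq:tap} equals $s(\nu^{k-1}-\nu^k)$.
\end{proof}

\subsection{A planted model}

Fix $\epsilon\in(0,1)$ and put $L^\epsilon_y(w)=L_{y,(1-\epsilon)s}(\sqrt{1-\epsilon}\,w)$. With respect to $\mathcal N(0,s)$, this is the density of $\sqrt{1-\epsilon}\,w^0+\sqrt{\epsilon s}\,Z$, where $w^0$ has density $L_y$. It satisfies the bound $C(1+|y|)$ of \eqref{eq:Lbound}. By \eqref{eq:LQ},
\begin{equation}\label{eq:growth}
|\log L_y^\epsilon(w)|\le C(1+y^2+w^2),\qquad|\partial_w\log L^\epsilon_y(w)|\le C(1+|y|+|w|).
\end{equation}
Let $h\sim\mathcal N(0,rI_D)$ be observed, and let $\sigma^*\sim\mu_h$ be hidden. Define
\[
\tau(\sigma)=\sqrt{sD}\,\frac{\sigma-m(h)}{|\sigma-m(h)|},\qquad\tau^*=\tau(\sigma^*).
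\]
By the law of large numbers, $\E|\tau^*-(\sigma^*-m(h))|^2=o(D)$.

A \emph{planted row} is a pair $(y,g)$ with $y\sim\mathcal N(0,q)$, where $g$ has density $L^\epsilon_y(g\cdot\tau^*/\sqrt D)$ with respect to $\mathcal N(0,I_D)$. In a \emph{null row}, $g$ is an independent standard Gaussian vector.

\begin{lemma}\label{lem:KL}
The relative entropy of the law of $h$ and $M$ planted rows, with respect to the law of $h$ and $M$ null rows, is $o(D)$.
\end{lemma}

For the proof, we observe $\mathrm{Poi}(\theta D)$ planted rows together with $S_t=t\tau^*+B_t$, where $B$ is a Brownian motion in $\R^D$. The likelihood ratio is
\[
\hat Z=\int e^{\hat H(\tau(\sigma))}\mu_h(d\sigma),\qquad
\hat H(\tau)=\sum_a\log L^\epsilon_{y_a}\Big(\frac{g^a\cdot\tau}{\sqrt D}\Big)+\tau\cdot S_t-\frac{tsD}2 .
\]
Put $f_D(\theta,t)=D^{-1}\E\log\hat Z$. Write $\la\cdot\ra$ for the posterior, $b_t=\la\tau\ra$ for its mean, $\mathcal C_t$ for the covariance of $\tau$, and $Q_t=|b_t|^2/D$. The filtering equations are
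\begin{equation}\label{eq:filter}
db_t=\mathcal C_t\,d\bar B_t,\qquad d\log\hat Z=b_t\cdot d\bar B_t+\tfrac D2Q_t\,dt,
\end{equation}
with $\bar B$ a Brownian motion. So $\E Q_t$ is nondecreasing, and
\[
\partial_tf_D=\tfrac12\E Q_t,\qquad
\partial_\theta f_D=\E\big[\la L\ra\log\la L\ra\big].
\]
Here $L=L^\epsilon_y(g\cdot\tau/\sqrt D)$ for a fresh null row $(y,g)$. The posterior is a martingale in $t$, so $\partial_\theta f_D$ is nondecreasing in $t$ by Jensen's inequality. It lies in $[0,\gamma(s)]$.

\begin{lemma}\label{lem:overlap}
Fix $\lambda>0$ and a bounded sequence $(\theta,t)=(\theta_N,t_N)$. There are $t'\in[t,t+\lambda]$ such that
\[
\partial_\theta f_D(\theta,t')=\gamma\big((1-\epsilon)\E Q_{t'}\big)+o(1).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: $\E|D^{-1}\log\hat Z-f_D|\to0$, uniformly on bounded sets of $(\theta,t)$.} Condition on $(h,\sigma^*)$. Adding a planted row changes $\log\hat Z$ by $\log\la L\ra$. This lies between $\la\log L\ra$ and $\log C(1+|y|)$, so it has bounded second moment by \eqref{eq:growth}. The Poisson and Gaussian Poincar\'e inequalities then bound the conditional variance of $\log\hat Z$ by $CD$.

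The conditional mean is a symmetric function of the pairs $(h_i,\sigma_i^*)$. It is $O(D)$ by \eqref{eq:growth}. Take two independent samples of $(h,\sigma^*)$. With high probability, both satisfy $|h|^2\le2rD$, and they are within distance $o(\sqrt D)$ after a permutation of the sites. On this event $|\sigma-m(h)|\ge c\sqrt D$ for all $\sigma\in\Sigma^N$. So the two maps $\tau(\cdot)$ differ uniformly by $o(\sqrt D)$, and the two log-densities of $\mu_h$ differ by $o(D)$.

The two signals $\tau^*$ are related by a rotation $O$ with $\|O-I\|=o(1)$. Couple the observations through $O$. By \eqref{eq:growth}, $\sup_{|\tau|\le\sqrt D}|\nabla\hat H|$ has conditional mean $O(\sqrt D)$. Hence the two conditional means of $\log\hat Z$ differ by $o(D)$. This completes Step 1.

\emph{Step 2.} Divide $[t,t+\lambda]$ into $k$ equal intervals, where $k\to\infty$ slowly. On one of them, say $I$, the function $\E Q$ increases by at most $s/k$. Then $\E|b_{t_1}-b_{t_2}|^2\le sD/k$ for $t_1,t_2\in I$. By \eqref{eq:filter}, some $t'\in I$ has $\E\|\mathcal C_{t'}\|_F^2\le sD/\lambda$.

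Also by \eqref{eq:filter}, the increment of $D^{-1}\log\hat Z$ over $I$ is $\frac{|I|}2(Q_{t'}+O(k^{-1/2}))+O(D^{-1/2})$ in $L^1$. Step 1 now gives $\E|Q_{t'}-\E Q_{t'}|\to0$. For two posterior samples at time $t'$,
\[
\big\la(\tau^1\cdot\tau^2/D-Q_{t'})^2\big\ra=D^{-2}\big(\|\mathcal C_{t'}\|_F^2+2\,b_{t'}\cdot\mathcal C_{t'}b_{t'}\big),
\]
which tends to $0$ in $L^1$.

Along a subsequence, therefore, $\tau^1\cdot\tau^2/D$ converges in probability to $Q=\lim\E Q_{t'}$. For fixed $y$, the moments of the bounded variable $\la L\ra$ then converge to those of
\[
\E'L_y^\epsilon\big(\sqrt QZ+\sqrt{s-Q}Z'\big)=L_{y,(1-\epsilon)Q}\big(\sqrt{(1-\epsilon)Q}\,Z\big).
\]
The claim follows by dominated convergence, using \eqref{eq:Lbound}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:KL}]
Choose $\alpha_1>\alpha$ with $\alpha_1K_n\Phi(\kappa)<1$. Relative entropy increases with the number of rows, so it suffices to prove $f_D(\alpha_1,0)\to0$. Define
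\[
\bar f(\theta,t)=\frac{st}2-\frac{c(\theta)}2\log\Big(1+\frac{st}{c(\theta)}\Big),\qquad c(\theta)=\frac1{K_n}-\theta\,\Phi(\kappa).
\]
Note that $c(\theta)>0$ on $[0,\alpha_1]$. Direct differentiation gives
\begin{equation}\label{eq:barrier}
2\partial_t\bar f=s-\frac1{1/s+t/c(\theta)},\qquad
\partial_\theta\bar f=\Phi(\kappa)\,\bar\gamma(2\partial_t\bar f),\qquad\bar f(\theta,0)=0 .
\end{equation}

At $\theta=0$ we have $f_D(0,t)=st/2-D^{-1}I(\tau^*;S_t\mid h)$, where $I$ is mutual information. Replacing a signal of norm $O(\sqrt D)$ by one at $L^2$ distance $o(\sqrt D)$ changes this information by $o(D)$ \cite{PW}. So we may replace $\tau^*$ by $\sigma^*-m(h)$, whose sites are independent. The I-MMSE identity, Lemma~\ref{lem:spin} and $V(0)=s$ give
\begin{equation}\label{eq:initial}
\lim_{N\to\infty} f_D(0,t)=\frac12\int_0^t(s-V)\le\bar f(0,t),
\end{equation}
locally uniformly in $t$.

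Fix $\delta>0$, and then a much smaller $\eta>0$. Maximize $f_D-\bar f-\delta\theta-\eta t$ over $[0,\alpha_1]\times[0,\infty)$. Since $f_D\le C+st/2$, the maximizer $(\theta,t)$ stays bounded. Suppose that $\theta>0$ along a subsequence, and put $Q^*=2\partial_t\bar f(\theta,t)$. Maximality in $\theta$ gives
\begin{equation}\label{eq:contact}
\partial_\theta f_D(\theta,t)\ge\Phi(\kappa)\bar\gamma(Q^*)+\delta .
\end{equation}
Maximality in $t$ gives $\int_t^{t+\eta}\E Q\le\eta(Q^*+C\eta)$, with $C$ independent of $\eta$. As $\E Q$ is nonnegative and nondecreasing, $\E Q_{t'}\le Q^*+C\eta$ for $t'\in[t,t+\eta^2]$.

Take $t'$ from Lemma~\ref{lem:overlap} with $\lambda=\eta^2$. The function $\gamma$ is nondecreasing, and uniformly continuous on $[0,(1-\epsilon)s]$. So for $\eta$ small enough, Lemma~\ref{lem:channel} gives
\[
\partial_\theta f_D(\theta,t)\le\partial_\theta f_D(\theta,t')\le\gamma((1-\epsilon)Q^*)+\frac\delta2+o(1)\le\Phi(\kappa)\bar\gamma(Q^*)+\frac\delta2+o(1).
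\]
This contradicts \eqref{eq:contact}. So $\theta=0$ for large $N$. Now \eqref{eq:barrier} and \eqref{eq:initial} give $\limsup f_D(\alpha_1,0)\le\delta\alpha_1$, and $\delta$ was arbitrary.
\end{proof}

\subsection{Completion of the proof of Proposition~\ref{prop:lower}}

Fix $\delta>0$. Choose $\epsilon,\eta>0$ small, and then $k$ as in Lemma~\ref{lem:amp}. Up to the computation of $y^k$, the iteration \eqref{eq:amp} makes finitely many adaptive linear queries to $G$. By Gaussian conditioning \cite{Bol,BMN},
\begin{equation}\label{eq:cond}
G=G_0+(I-\Pi')\tilde G(I-\Pi).
\end{equation}
Here $\Pi$ and $\Pi'$ project onto the spans of $m^0,\dots,m^k$ and of $\nu^0,\dots,\nu^{k-1}$. The matrix $G_0$ is determined by the iterates, has rank at most $2k+1$, and has norm $O(1)$ in probability. The matrix $\tilde G$ is a copy of $G$ independent of the iterates.

Draw independent i.i.d.\ samples of sizes $N$ and $M$ from $\mathcal N(0,rI_n)$ and $\mathcal N(0,q)$. By Lemma~\ref{lem:amp}, we can reorder them into vectors $h,y$ with $|h-h^k|+|y-y^k|=o(\sqrt D)$ in probability. Call the resulting joint law $\PP$.

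Define $\PP^*$ by changing only the last step. Given the iterates and $h,y$, draw $\sigma^*\sim\mu_h$. Then draw the rows of $\sqrt D\tilde G$ as planted rows with the given $y_a$, and define $G$ by \eqref{eq:cond}. The conditional relative entropy is a symmetric function of the sites and of the rows. So the reordering does not matter, and Lemma~\ref{lem:KL} shows that, after $\sigma^*$ is forgotten,
\begin{equation}\label{eq:KL}
\mathrm{KL}(\PP^*\,\|\,\PP)=o(D).
\end{equation}

We now work under $\PP^*$. The matrix $\tilde G$ is a Gaussian matrix plus a rank-one term, and has norm $O(1)$ in probability. The vector $w=\tilde G\tau^*$ has conditionally independent centered entries of variance at most $s$. The vector $\sigma^*-m(h)$ has conditionally independent, centered, bounded blocks. Hence
\[
\Pi'w,\qquad\Pi(\sigma^*-m(h)),\qquad G_0(\sigma^*-m(h))
\]
all have norm $O(1)$ in probability. Thus $G(\sigma^*-m(h))=w+o(\sqrt D)$. The vector $Gm^k=G_0m^k$ is the same as under $\PP$. So \eqref{eq:tap} gives, with probability tending to $1$,
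\[
|G\sigma^*-y-sF_q(y)-w|\le2\eta\sqrt D .
\]
Recall that $w_a=\sqrt{1-\epsilon}\,w_a^0+\sqrt{\epsilon s}\,Z_a$, where $y_a+sF_q(y_a)+w_a^0\ge\kappa$. Since $\varphi_T$ is $T$-Lipschitz and vanishes on $[\kappa,\infty)$,
\[
\frac1D\sum_a\varphi_T((G\sigma^*)_a)\ge-CT(\eta+\sqrt\epsilon)
\]
with probability tending to $1$, where $C$ depends only on $\alpha$. By the law of large numbers, Gaussian integration by parts and \eqref{eq:gammas},
\begin{align*}
\frac1D\log\frac{d\mu_h}{d\mu^{\otimes N}}(\sigma^*)&\to rs-\psi(r),\\
\frac1D\sum_a\log L^\epsilon_{y_a}(w_a)&\to\alpha\gamma((1-\epsilon)s)\le\alpha\gamma(s)=-\frac{rs}2-\alpha\Gamma(q).
\end{align*}

Put $\mathcal L(\sigma)=\prod_aL^\epsilon_{y_a}((\tilde G\tau(\sigma))_a)$. Let $\mathcal T$ be the random set of $\sigma$ such that
\[
e^{\sum_a\varphi_T((G\sigma)_a)}\ge e^{D(\RS(\alpha)-\delta)}\,\mathcal L(\sigma)\,\frac{d\mu_h}{d\mu^{\otimes N}}(\sigma).
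\]
For $\epsilon,\eta$ small, the last three estimates show that $\PP^*(\sigma^*\in\mathcal T)\to1$. With $\hat Z_{\mathcal T}=\int_{\mathcal T}\mathcal L\,d\mu_h$, we have $Z_N(\varphi_T)\ge e^{D(\RS(\alpha)-\delta)}\hat Z_{\mathcal T}$. Moreover,
\[
\PP^*\big(\sigma^*\in\mathcal T,\ \hat Z_{\mathcal T}<\tfrac14\big)=\E\big[\hat Z_{\mathcal T}\mathbf 1\{\hat Z_{\mathcal T}<\tfrac14\}\big]\le\tfrac14 .
\]
So the event $\{Z_N(\varphi_T)\ge\frac14e^{D(\RS(\alpha)-\delta)}\}$ has $\PP^*$-probability at least $\frac12$ for large $N$. By \eqref{eq:KL}, it has $\PP$-probability at least $e^{-o(D)}$. Comparison with \eqref{eq:conc} gives $\liminf D^{-1}\E\log Z_N(\varphi_T)\ge\RS(\alpha)-\delta$. \qed

\section{Proof of Theorems~\ref{thm:saddle},\,\ref{thm:gardner},\,\ref{thm:capacity},\,\ref{thm:algo}}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:saddle}]
Nakajima \cite{Nak} proved that, for $\kappa\ge0$, the function $B(q)=(1-q)^2\E F_q(\sqrt qZ)^2$ is continuous and strictly decreasing on $[0,1)$, with limit $C_\kappa$ at $1$. The function $P$ increases continuously from $0$ to $1$. Integration by parts gives
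\[
\sqrt r\,(1-P(r))=\frac1{\sqrt n}\E\big[|\bZ|\,\rho(\sqrt{nr}\,|\bZ|)\big],
\]
which increases strictly from $0$ to $\sqrt{a_n}$. Hence $r(1-P(r))^2-\alpha B(P(r))$ increases strictly from a negative value to $a_n-\alpha C_\kappa$. Its zeros correspond to the solutions of \eqref{eq:system}. This gives the first assertion.

A finite limit point of $r_\alpha$ as $\alpha\uparrow\alpha_c$ would give a solution at $\alpha_c$. So $r_\alpha\to\infty$ and $q_\alpha\to1$. Given this, the proof of divergence in \cite[Theorem 3]{Nak} uses the weights only through the bound $\psi(r_\alpha)\le r_\alpha(1-q_\alpha)$. That bound holds for all $n$, because $\log\Xi(h)\le h\cdot m(h)$ by convexity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gardner}]
Apply Proposition~\ref{prop:upper} with $x=0$, $q_0=q_1=q_\alpha$ and $\varphi=\varphi_T$. Since $\psi'=(1-P)/2$ is decreasing, the supremum is attained at $r_1=r_\alpha$. By monotone convergence, $\Gamma_{\varphi_T}\downarrow\Gamma(q_\alpha)$ as $T\to\infty$. Together with $Z_N\le Z_N(\varphi_T)$ and \eqref{eq:conc}, this gives the upper bound in probability.

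For the lower bound take $A>|\RS(\alpha)|+1$. Proposition~\ref{prop:lower} and \eqref{eq:conc} show that, for every $T$, $D^{-1}\log Z_N(\varphi_T)\ge\RS(\alpha)-o(1)$ with high probability. Lemma~\ref{lem:hard} and Markov's inequality transfer this bound to $\log_AZ_N$, and hence to $\log Z_N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:capacity}]
Nonemptiness in (a) follows from Theorem~\ref{thm:gardner} and \eqref{eq:AT}. For the remaining claims, let $\lambda>0$ and $q\in[0,1)$, and define
\begin{align*}
\mathcal E={}&\frac\alpha\lambda\,\E\log\E'e^{-\frac\lambda2(\kappa-\sqrt qZ-\sqrt{1-q}Z')_+^2}\\
&+\sup_{r\ge0,\ p\in[0,1]}\Big\{\frac1{n\lambda}\E\log\E'e^{\lambda\sqrt{nr}\,|\sqrt p\,\bZ+\sqrt{1-p}\,\bZ'|}-\frac r2-\frac{\lambda r}2(1-pq)\Big\}.
\end{align*}
By Gaussian concentration, the expression in braces is at most $\sqrt{ra_n}-r/2$. So the supremum may be restricted to bounded $r$.

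\emph{Step 1: if $\mathcal E<0$, then $\PP(\mathcal S_N\ne\emptyset)\to0$.} Apply Proposition~\ref{prop:upper} with
\[
\varphi=\beta\varphi_T,\qquad x=\lambda/\beta,\qquad q_0=q,\qquad q_1=1-1/\beta .
\]
Substitute $r_1=\beta^2r$ and $r_0=\beta^2pr$. Then $\ell/\beta=\frac r2(1-x)+\frac{\lambda r}2(1-pq)$. Using $\log\Xi(h)\le\sqrt n|h|$, the supremum in the proposition is at most $\beta$ times the supremum in $\mathcal E$, up to $o(\beta)$. By Laplace's method,
\[
\frac1\beta\log\E e^{\beta\varphi_T(y+Z/\sqrt\beta)}\to\sup_w\Big\{\varphi_T(y+w)-\frac{w^2}2\Big\}\qquad(\beta\to\infty),
\]
and the right side decreases to $-\frac12(\kappa-y)_+^2$ as $T\to\infty$. So we can fix $T$ such that, for all large $\beta$,
\[
\limsup_{N\to\infty} D^{-1}\E\log Z_N(\beta\varphi_T)\le\beta\mathcal E/2 .
\]
On the other hand, suppose that $\sigma^0\in\mathcal S_N$ and $\|G\|\le C$. Integrating only over $\max_i|\sigma_i-\sigma_i^0|\le1/\beta$ gives $D^{-1}\log Z_N(\beta\varphi_T)\ge-C(T+\log\beta)$. For $\beta$ large this event has vanishing probability, by \eqref{eq:conc}.

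\emph{Step 2: expansion in $\lambda$.} As $\lambda\to0$, $\mathcal E\to(a_n-\alpha C_\kappa)/2$, and the optimal $r$ tends to $a_n$. This proves emptiness for $\alpha>\alpha_c$.

Now let $\alpha=\alpha_c$. Let $Z_t$ and $\bZ_t$ be copies of $Z$ and $\bZ$ with correlation $t$, and put
\[
\chi_1(t)=\frac{\E(\kappa-Z)_+(\kappa-Z_t)_+}{C_\kappa},\qquad
\chi_2(t)=\E\frac{\bZ\cdot\bZ_t}{|\bZ|\,|\bZ_t|}.
\]
Both are power series with nonnegative coefficients and equal $1$ at $t=1$. Also $\chi_2(0)=0$, so $\chi_2$ is an increasing bijection of $[0,1]$. We use the Gaussian identity
\[
\E\operatorname{Var}'f\big(\sqrt p\,\bZ+\sqrt{1-p}\,\bZ'\big)=\int_p^1\E\,\nabla f(\bZ)\cdot\nabla f(\bZ_t)\,dt .
\]
Expanding both logarithms to second order in $\lambda$, uniformly in $p$ and bounded $r$, we obtain
\[
\mathcal E=\frac{\lambda a_n}2\Big[\int_q^1\chi_1+\sup_{p\in[0,1]}\Big(\int_p^1\chi_2-1+pq\Big)\Big]+o(\lambda)
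=\frac{\lambda a_n}2\int_q^1\big(\chi_1-\chi_2^{-1}\big)+o(\lambda).
\]
The derivatives at $1$ are Dirichlet energies. They are $\chi_1'(1)=\Phi(\kappa)/C_\kappa$, and $\chi_2'(1)=(n-1)\E|\bZ|^{-2}=(n-1)/(n-2)$ for $n\ge3$. For $n\le2$ we have $\chi_2'(1)=\infty$, since $z/|z|$ is not in the Gaussian Sobolev space $H^1$.

In case (b), therefore, $\chi_1'(1)\chi_2'(1)>1$ by \eqref{eq:AT}. So $\chi_1<\chi_2^{-1}$ just to the left of $1$. Taking $q$ near $1$ and then $\lambda$ small gives $\mathcal E<0$ at $\alpha=\alpha_c$. As $\mathcal E$ is continuous in $\alpha$, it is negative at some $\alpha'<\alpha_c$. Step 1 and monotonicity in $\alpha$ finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
Choose $\kappa'>\kappa$ with $\alpha<\alpha_c(n,\kappa')$, and put $\delta=(\kappa'-\kappa)/2$. Reserve $\lfloor\eta N\rfloor$ weights, and split $G=(G_1,G_2)$, with $G_2$ acting on the $D_2$ reserved coordinates. Take $\eta$ small, in particular so that $\sqrt{1-\eta}\,\kappa'>\kappa+\delta$ and $\alpha/(1-\eta)<\alpha_c(n,\kappa')$.

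\emph{Step 1: message passing.} On the other weights, add independent dummy patterns to reach a density $\alpha_1<\alpha_c(n,\kappa')$ close to $\alpha_c(n,\kappa')$. Run \eqref{eq:amp} for this model with margin $\kappa'$. Lemma~\ref{lem:amp} applies by \eqref{eq:AT}. For every $y$,
\[
y+sF_q(y)=\kappa'+\sqrt s\,d\big((\kappa'-y)/\sqrt s\big)>\kappa'.
\]
Let $\sigma^1$ be the radial projection of $m^k$ onto the spheres. Then $|\sigma^1-m^k|^2\le(s+o(1))D$, and $s\to0$ as $\alpha_1\uparrow\alpha_c(n,\kappa')$. So for any $\epsilon>0$ we can choose $\alpha_1$ and $k$ such that, with high probability,
\[
e:=(\kappa+\delta-G_1\sigma^1)_+\quad\text{satisfies}\quad|e|\le\epsilon\sqrt D .
\]

\emph{Step 2: linear programming.} Find $x\in[-1,1]^{D_2}$ with $G_2x\ge e-\delta/2$ coordinatewise. If there is no such $x$, duality gives a unit vector $\lambda\ge0$ with
\[
|G_2^{\mathsf T}\lambda|_1+\tfrac\delta2|\lambda|_1<\epsilon\sqrt D .
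\]
The unit vectors with $|\lambda|_1\le2\epsilon\sqrt D/\delta$ have Gaussian width at most $w_\epsilon\sqrt D$, where $w_\epsilon\to0$ as $\epsilon\to0$. By Gordon's min--max inequality \cite{Gor}, with high probability all of them satisfy
\[
|G_2^{\mathsf T}\lambda|_1\ge\big(\eta\sqrt{2/\pi}-\sqrt\eta\,w_\epsilon-o(1)\big)\sqrt D .
\]
For small $\epsilon$ this is a contradiction. So the program is feasible, and $G_1\sigma^1+G_2x\ge\kappa+\delta/2$.

\emph{Step 3: rounding.} We use the algorithm of Lovett and Meka \cite{LM}. Given $x\in[-1,1]^t$ and $M$ vectors $v_a\in\R^t$, it brings half of the coordinates within $D^{-2}$ of $\pm1$, while changing each $v_a\cdot x$ by at most $C|v_a|\sqrt{\log(2+M/t)}$. It runs in polynomial time, and its success probability is amplified by repetition.

By a union bound, with high probability every row of $G$, restricted to any $t$ coordinates, has squared norm at most $C(t/D)\log(2D/t)$. Apply the algorithm repeatedly to the coordinates not yet fixed. Summing over the rounds, we obtain $\sigma^2\in\{-1,1\}^{D_2}$ with
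\[
|G_2(\sigma^2-x)|_\infty\le C\sqrt\eta\log(1/\eta)+o(1).
\]
This is less than $\delta/2$ if $\eta$ was chosen small enough. Since $\{-1,1\}^n\subset\Sigma$, we conclude that $(\sigma^1,\sigma^2)\in\mathcal S_N$.
\end{proof}

\appendix
\section{Appendix}

\subsection{An inequality for the inverse Mills ratio: Lemma~\ref{lem:mills}}

\begin{proof}
Write $e=E'$, which increases from $0$ to $1$. We have $d'=e-1$ and
\[
e'=E\,(d^2+e-1)=\frac ed\,(d^2+e-1).
\]
The function $\Phi-e^2$ tends to $0$ at $\pm\infty$, so it suffices to show that it is nonnegative at its critical points. Since $\phi=E\Pb$, a critical point satisfies $\Pb=2e(d^2+e-1)$. At such a point $\Phi-e^2$ equals
\[
\Theta:=(1-e)(1+3e)-2ed^2 .
\]
We prove that $\Theta\ge0$ on $\R$. We have $\Theta'=(2-6e-2d^2)e'+4ed(1-e)$. At a zero of $\Theta$, substituting $d^2=(1-e)(1+3e)/(2e)$ gives
\begin{equation}\label{eq:crossing}
d\cdot\Theta'=\frac{1-e}{2e}\,(3e-1)(1-5e^2).
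\end{equation}
Define $u_1<u_2$ by $e(u_1)=1/3$ and $e(u_2)=1/\sqrt5$.

We claim that $\Theta(u_1)>0$. Let $u_0=-5/(3\sqrt2)$. Since $u_0^2/2=25/36>\log2$, we have $\phi(u_0)<1/5$. Also
\[
\Pb(u_0)\ge\frac12+\frac{|u_0|-|u_0|^3/6}{\sqrt{2\pi}}>\frac{17}{20}.
\]
Hence $E(u_0)<4/17<1/(3\sqrt2)$. It follows that $d(u_0)<\sqrt2$ and $e(u_0)<1/3$. So $u_1>u_0$, and $d(u_1)<\sqrt2$ because $d$ decreases. Thus $\Theta(u_1)=\frac23(2-d(u_1)^2)>0$.

As $u\to\infty$, both $1-e$ and $d^2$ are asymptotic to $u^{-2}$. So $\Theta>0$ for large $u$.

By \eqref{eq:crossing}, $\Theta'<0$ at any zero in $(-\infty,u_1)$ or $(u_2,\infty)$. But $\Theta$ is positive near the right end of each of these intervals, so a last zero would have $\Theta'\ge0$. Hence $\Theta>0$ on both. Likewise $\Theta'>0$ at any zero in $(u_1,u_2)$, whereas a first zero there would have $\Theta'\le0$. So $\Theta>0$ on this interval too, and $\Theta\ge0$ everywhere.
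\end{proof}

\subsection{Proof of Lemma~\ref{lem:hard}}

\begin{proof}
Replace the soft factors by hard ones, one row at a time. Let $Z'\le1$ be the partition function without the current row $g$, and let $\la\cdot\ra$ be its Gibbs measure. If $Z'\le e^{-AD}$, the replacement does not change $\log_A$.

Otherwise the Gibbs measure is at most $e^{AD}\mu^{\otimes N}$. Since $n\ge2$, a ball of radius $\delta\sqrt D$ has $\mu^{\otimes N}$-measure at most $(C\delta)^N$. So there is $\delta=\delta(A,n)>0$ such that every ball of this radius has Gibbs mass at most $e^{-D}$.

Let $X=\la\mathbf 1\{g\cdot\sigma/\sqrt D\ge\kappa\}\ra$, and sample $k$ replicas, where $2\le k\le e^{D/4}$. They are $\delta\sqrt D$-separated except with probability $k^2e^{-D}$. For separated replicas, Sudakov's inequality and Gaussian concentration give $\PP_g(\max_lg\cdot\sigma^l/\sqrt D<\kappa)\le Ck^{-c}$. Hence
\[
\tfrac14\PP_g(X\le1/k)\le\E_g(1-X)^k\le Ck^{-c}.
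\]
In particular, $\min\{AD,\log(1/X)\}$ has an exponential tail, uniformly in $N$, $T$ and the other rows.

Put $\Delta=\la e^{\varphi_T(g\cdot\sigma/\sqrt D)}\ra-X\ge0$. The replacement decreases $\log_A$ by at most $\min\{AD,\log(1+\Delta/X)\}$. This quantity is dominated by $\min\{AD,\log(1/X)\}$. Moreover,
\[
\E_g\Delta=\E\big[e^{\varphi_T(Z)}\mathbf 1\{Z<\kappa\}\big]\to0\qquad(T\to\infty).
\]
By uniform integrability, the expected decrease is at most $\epsilon_T+o(1)$ as $N\to\infty$, uniformly in the other rows, where $\epsilon_T\to0$. Summing over the $M$ rows proves the lemma.
\end{proof}

\end{document}
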